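# Validating Lipschitz-continuous Models with Subexponentially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that black-box Lipschitz-continuous models can be validated without exponentially many model evaluations. We consider monitors that accept a trace only after finding parameters that reproduce it, and that accept the traces generated by a fraction $\gamma$ of the parameter space. Let $n$ be the number of parameters and $k$ the ratio of the Lipschitz constant to the acceptable error. Earlier guarantees are exponential in $n$. We prove that $\exp(\tilde O(n^{1/3}k^{2/3}))$ evaluations suffice in the maximum norm. For fixed $k$, polynomially many suffice in the Euclidean norm, and also in the maximum norm if a fixed fraction of outliers may be discarded. Lower bounds show that exponential cost returns when $k$ is of order $n$, and that the degree of the Euclidean polynomial must grow with $k$. The bounds count model evaluations, not running time.

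## 1. Introduction

A safety argument for an autonomous system is made about a model, and it applies only while the system agrees with that model. A runtime monitor checks this agreement. Given an observed trace, it asks whether some value of the unknown parameters makes the model reproduce the trace.

When the structure of the model is known, the question can be attacked by convex programming (Smith et al., 2000; Prajna, 2006; Ozay et al., 2014). Jin et al. (2020) invalidate unknown Lipschitz systems through abstractions built from data. For a model given only as an executable with a Lipschitz constant, Carpenter et al. (2021) introduced ModelGuard. It samples parameters uniformly, accepts when a sample reproduces the trace, and otherwise reports a fraction of the parameter space as its confidence. They found high confidence too expensive for runtime use, and asked whether coverage could be carried over between traces.

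The cost of ModelGuard is exponential in the number of parameters. So are the worst-case costs of certified Lipschitz optimization (Bachoc et al., 2021; Zhao, 2026), and this is unavoidable for a method that must never err (Nemirovski and Yudin, 1983). The underlying question is whether giving up a small part of the parameter space can remove this cost.

We show that it can. With $p$ outputs, resolution $k=L/\epsilon$ and fixed confidence, the number of evaluations is bounded as follows.

| Model and error | Sufficient | Necessary (for large enough $p$) |
|---|---|---|
| maximum norm, $k\le n$ | $\exp\big(O((nk^2)^{1/3}\ln^4(np))\big)$ | $2^{\Omega(k)}$ |
| maximum norm, outlier fraction $\tau\le 1/4$ | $C(k,\tau)\,n^3$ | $2^{\Omega(\min(n,k))}$ |
| Euclidean, $n$ large | $n^{O(k^4\ln k)}$ | $n^{\Omega(k^2)}$ |

The first row uses the norms of Carpenter et al. The second uses the error measure of their racecar experiment. To our knowledge, no earlier guarantee valid for all Lipschitz models is subexponential in $n$.

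Our monitors learn a surrogate from uniform samples and re-use it for every trace. Lipschitz functions are known to be learnable on average, through low-degree expansions (Linial et al., 1993; Bizeul and Klartag, 2025) and junta theorems (Friedgut, 1998; Austin, 2016; Benjamini et al., 2016). The difficulty is that reproducing a trace selects an exponentially small set of parameters, on which the surrogate may be entirely wrong. We overcome this with samplers whose output remains close to uniform when the trace comes from the true model.

Several ingredients are borrowed:

- Posterior sampling under a mismatched model was analyzed for compressed sensing by Jalal et al. (2021).
- Our Gaussian estimates are those of Rényi differential privacy (Mironov, 2017).
- Our treatment of the maximum norm adapts the localized Mazur maps of Naor and Ren (2025) and Krauthgamer et al. (2025).
- Appendix C uses a weighted form of entropic transport (Cuturi, 2013), the coupling of Marton (1986), and a variant of the online tampering procedures of Mahloujifar and Mahmoody (2019) and Etesami et al. (2020).

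The paper makes three contributions: 1) a subexponential monitor for the maximum norm; 2) polynomial monitors for Euclidean and trimmed errors; 3) lower bounds that hold for all monitors.

Section 2 states the problem, Section 3 constructs the monitors, and Section 4 gives the lower bounds. Section 5 lists what remains open. Longer proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Notation and Preliminaries

For $v\in\mathbb R^q$ we use the normalized norms
$$|v|_\infty=\max_i|v_i|,\qquad |v|_2=\Big(\tfrac1q\sum_i v_i^2\Big)^{1/2},\qquad |v|_1=\tfrac1q\sum_i|v_i|.$$
The *trimmed error* $|v|_{(\tau)}$ is the largest $|v_i|$ left after the $\lfloor\tau q\rfloor$ largest are discarded. If $|v|_1\le\tau\epsilon$, then $|v|_{(\tau)}\le\epsilon$. Implied constants are absolute unless stated otherwise.

**Definition 1 (Model).** A model is a map $G:[0,1]^n\times\mathcal U\to\mathbb R^p$, with $n\ge2$, that is accessible only by evaluation. It is a *max-norm model* if it is $L$-Lipschitz in its first argument for $|\cdot|_\infty$ on both sides. It is a *Euclidean model* if the same holds for $|\cdot|_2$.

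The input $u\in\mathcal U$ is observed, so we fix it and write $G(x)$. For an acceptable error $\epsilon$, the *resolution* is $k=L/\epsilon\ge2$. We rescale so that $L=1$ and $\epsilon=1/k$. After one evaluation at the center of the cube and a translation, $G$ has norm at most $1/2$.

For an integer $m\ge2$, divide the cube into $m^n$ equal cells. Let $\Omega$ be the set of their centers and $\mu$ the uniform distribution on $\Omega$. Throughout, $x^*$ is uniform on the cube and $z^*\sim\mu$ is the center of its cell. Their distance is at most $1/(2m)$.

### 2.2 Problem Statement

**Definition 2 (Consistency).** Fix one of the errors $|\cdot|_\infty$, $|\cdot|_2$, $|\cdot|_{(\tau)}$. A *witness* for a trace $y$ is a point $x$ for which the error of $G(x)-y$ is at most $\epsilon$. The trace is *consistent* if it has a witness.

**Problem 1.** Given a confidence $\gamma=1-\delta$, find a randomized monitor such that, for every model:

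(a) it accepts only consistent traces;

(b) it accepts $y=G(x^*)$ with probability at least $\gamma$.

Its cost is the total number of evaluations of $G$, including those made before the trace arrives.

Condition (a) is that of Carpenter et al. Condition (b) says that the monitor's random choices determine a region of expected volume at least $\gamma$, all of whose traces it accepts. A rejection rules out that whole region as the origin of the trace.

In the original formulation, the excluded region may depend on the trace. That does not control false alarms. For $G(x)=x$, every trace is inconsistent with a fraction at least $1-(2\epsilon)^n$ of the parameters, so a monitor could always reject. Condition (b) fixes the region before the trace is seen.

## 3. Model Validation with Few Evaluations

### 3.1 Naive Approach

Uniform sampling needs at least $\gamma(k/2)^n$ evaluations to solve Problem 1 in the maximum norm, even for $G(x)=x$. The same samples are better used to learn the model.

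**Lemma 1 (Surrogates).** Let $0<\rho,\beta\le1/2$. From $N$ independent uniform samples, one can compute a surrogate $H$ that is 1-Lipschitz and bounded by $1/2$ in the norm of the model, with any one of the following guarantees.

1. For a max-norm model, $\mathbb P[\,|G(x^*)-H(x^*)|_\infty>\rho\,]\le\beta$, with $N=\exp\big(O(\rho^{-1}\ln^3(np/(\rho\beta)))\big)$.
2. For a max-norm model, $\mathbb E|G(x^*)-H(x^*)|_1\le\rho$, and each output of $H$ depends on $e^{O(1/\rho)}$ parameters, with $N=\exp(O(\rho^{-4}))\ln n$.
3. For a Euclidean model, $\int|G-H|_2\le\rho$ with probability at least $1-e^{-n}$, with $N=n^{O(1/\rho^2)}$.

In parts 1 and 2, the probability and expectation include the samples.

*Proof.* See Appendix A.

One could now solve $H(z)\approx y$ and test the solution. Lemma 1 gives no guarantee for this procedure. The surrogate may fail on a set of volume $\beta$, and the solutions selected for almost all traces may lie in that set.

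### 3.2 Stable Sampling

If the trace were generated by $H$, a posterior sample would be uniformly distributed, and so would usually avoid the set where $H$ fails. The next lemma preserves this property while limiting the effect of replacing $H(z^*)$ by the real trace.

**Lemma 2 (Stable sampler).** Let $|\cdot|$ be $|\cdot|_2$ or $|\cdot|_\infty$. Let $H:\Omega\to\mathbb R^p$ satisfy $|H|\le1$, and let $0<\eta,\beta\le1/2$. There are distributions $\pi_v$ on $\Omega$, for $v\in\mathbb R^p$, defined without evaluating $G$, such that:

1. If $z\sim\pi_{H(z^*)}$, then $z$ has law $\mu$, and $\mathbb P[\,|H(z)-H(z^*)|>\eta\,]\le\beta$.
2. For all $v,v'$ and all $S\subseteq\Omega$,
$$\pi_v(S)^2\le\exp\big(A|v-v'|^2/\eta^2\big)\,\pi_{v'}(S).\tag{1}$$

Here $A=O(\ln(m^n/\beta))$ for $|\cdot|_2$, and $A=O\big(\ln^3(2p)\,\ln(pm^n/(\eta\beta))\big)$ for $|\cdot|_\infty$.

*Proof.* See Appendix B.

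The exponent in (1) is quadratic in the perturbation, even in the maximum norm, and depends only polylogarithmically on the length of the trace.

### 3.3 The Maximum Norm

A surrogate of accuracy $\rho$ costs roughly $e^{1/\rho}$ evaluations. By (1), roughly $e^{nk^2\rho^2}$ draws from $\pi_y$ then contain a witness. Balancing the two costs gives the first result.

**Theorem 1.** Let $2\le k\le n$, $0<\delta\le1/2$ and $\ell=\ln(np/\delta)$. For max-norm models and the error $|\cdot|_\infty$, Problem 1 can be solved with
$$\exp\big(O((nk^2)^{1/3}\ell^4)\big)$$
evaluations.

*Proof.* Put
$$\rho=\tfrac18(nk^2)^{-1/3}\le\tfrac1{8k},\qquad \eta=\tfrac1{2k},\qquad m=\lceil1/\rho\rceil.$$
Build $H$ by Lemma 1(1) with $\beta=\delta/20$, and the sampler by Lemma 2 with $\beta=\delta/10$. Then $A=O(n\ell^4)$. Given $y$, evaluate $G$ at
$$K=\big\lceil4\exp(16Ak^2\rho^2)\ln(2/\delta)\big\rceil$$
independent draws from $\pi_y$, and accept if one is a witness. Condition (a) holds, and both $N$ and $K$ satisfy the stated bound.

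For (b), let $y=G(x^*)$ and let $S\subseteq\Omega$ be its set of witnesses on the grid. Consider an ideal draw $z\sim\pi_{H(z^*)}$. Given $H$, it is uniform on $\Omega$. Since $G$ and $H$ are 1-Lipschitz, each of the inequalities
$$|y-H(z^*)|_\infty\le2\rho,\qquad |G(z)-H(z)|_\infty\le2\rho$$
fails with probability at most $\delta/20$. The inequality $|H(z)-H(z^*)|_\infty\le\eta$ fails with probability at most $\delta/10$. When all three hold, $|G(z)-y|_\infty\le4\rho+\eta\le\epsilon$.

Thus $\mathbb P[z\notin S]\le\delta/5$. By Markov's inequality, $\pi_{H(z^*)}(S)\ge1/2$ except with probability $2\delta/5$. If this holds and $|y-H(z^*)|_\infty\le2\rho$, then (1) gives
$$\pi_y(S)\ge\tfrac14\exp(-16Ak^2\rho^2).$$
All $K$ draws then miss $S$ with probability at most $\delta/2$. The total failure probability is at most $2\delta/5+\delta/20+\delta/2<\delta$. ∎

### 3.4 Euclidean Models

For Euclidean models the surrogate fails only on an exponentially small set. This absorbs the loss in (1), so one draw is enough.

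**Theorem 2.** For Euclidean models and the error $|\cdot|_2$, Problem 1 can be solved with confidence
$$\gamma\ge1-4\exp\big(-cn/(k^4\ln k)\big),$$
where $c>0$ is absolute. The monitor uses $n^{O(k^4\ln k)}$ evaluations in advance and one evaluation per trace.

*Proof.* Put $\eta=1/(4k)$, $\rho=c_0k^{-2}(\ln k)^{-1/2}$ and $m=\lceil1/\rho\rceil$. Use Lemma 1(3), and Lemma 2 with $\beta=e^{-n}$, so that $A=O(n\ln m)$. For a small absolute constant $c_0$,
$$5\rho\le2\eta,\qquad 9A\rho^2/\eta^2\le n\eta^2/4.$$
The monitor tests one draw from $\pi_y$.

Condition on the event in Lemma 1(3), and set $f=|G-H|_2$. This function is $2/\sqrt n$-Lipschitz for the ordinary Euclidean distance. The uniform measure on the cube is a $(2\pi)^{-1/2}$-Lipschitz image of the standard Gaussian measure. Gaussian concentration therefore gives
$$\mathbb P[f(x^*)>\rho+t]\le e^{-nt^2/2}.\tag{2}$$
In particular, the event $E=\{|y-H(z^*)|_2\le3\rho\}$ fails with probability at most $e^{-n\rho^2/2}$.

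Define
$$S=\{z\in\Omega:\ f(z)>\eta+2\rho\ \text{ or }\ |H(z)-H(z^*)|_2>\eta\}.$$
Since $f(z^*)\le f(x^*)+\rho$, inequality (2) and Lemma 2(1) give $\mathbb E\,\pi_{H(z^*)}(S)\le2e^{-n\eta^2/2}$. On $E$, inequality (1) gives $\pi_y(S)^2\le e^{n\eta^2/4}\pi_{H(z^*)}(S)$. By Jensen's inequality,
$$\mathbb E[\pi_y(S)\mathbf 1_E]\le\sqrt2\,e^{-n\eta^2/8}.$$

On $E$, every $z\notin S$ satisfies $|G(z)-y|_2\le2\eta+5\rho\le\epsilon$. The total failure probability is at most
$$e^{-n}+e^{-n\rho^2/2}+\sqrt2e^{-n\eta^2/8}\le4e^{-n\rho^2/8}.\qquad ∎$$

### 3.5 The Maximum Norm with Outliers

Max-norm models have no concentration inequality like (2), so a draw may land where the surrogate is wrong. If a few outliers are allowed, the draw can be repaired. The monitor passes through its coordinates, queries the true model, and changes a coordinate whenever this reduces the expected surrogate error by enough.

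**Theorem 3.** Let $0<\tau,\delta\le1/2$. For max-norm models and the error $|\cdot|_{(\tau)}$, Problem 1 can be solved with
$$\exp\big(e^{O(k/(\tau\delta))}\big)\ln n$$
evaluations in advance and $e^{O(k/(\tau\delta))}n^3$ evaluations per trace. Neither bound depends on $p$.

*Proof.* See Appendix C.

### 3.6 The Resulting Monitor

**Algorithm 1.**

1. Evaluate $G$ at $N$ uniform points and build the surrogate or surrogates.
2. When a trace $y$ arrives, draw $z\sim\pi_y$. For the trimmed error, repair $z$.
3. Evaluate $G(z)$, and accept if $z$ is a witness.
4. Repeat steps 2–3 the prescribed number of times, then reject.

Step 1 is performed once for each input $u$ and serves all traces with that input. This is the sense in which coverage carries over between traces.

Uniform measurement noise of amplitude $\epsilon_0$ can be included in Theorems 1 and 3 by treating the $p$ noise values as additional parameters. The enlarged model is $(L+2\epsilon_0)$-Lipschitz, and its witnesses certify consistency with the original model to error $\epsilon+\epsilon_0$.

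The computations on the surrogate make no calls to $G$, but they are not efficient: the samplers sum over $\Omega$. The constants are also large. The theorems describe how the required number of evaluations grows with dimension, and do not promise a speedup for models with only a few parameters.

## 4. Lower Bounds

The following bounds allow adaptive evaluations and unlimited computation.

**Theorem 4.** Let $k\ge40$, $r=\min(n,\lfloor k/40\rfloor)$ and $p\ge8(r+3)$. Every monitor for max-norm models with confidence at least $1/2$ needs at least $2^r/4$ evaluations. This holds for $|\cdot|_\infty$, and for $|\cdot|_{(\tau)}$ with $\tau\le1/4$.

*Proof.* Let $s(x)\in\{0,1\}^r$ record which of $x_1,\dots,x_r$ exceed $1/2$. Choose independent uniform vectors $v_s\in\{\pm1\}^p$, and set
$$a(x)=\min\Big(2\epsilon,\ \min_{j\le r}|x_j-\tfrac12|\Big),\qquad G(x)=a(x)\,v_{s(x)}.$$
This map is continuous and 1-Lipschitz on each of the $2^r$ boxes, so it is 1-Lipschitz on the cube.

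Run a monitor that makes $Q$ evaluations on $G$ and $y=2\epsilon v$, where $v$ is another independent sign vector. Except with probability $2^re^{-p/8}\le1/10$, every $v_s$ differs from $v$ in more than $p/4$ positions. The trace is then inconsistent and must be rejected.

Now draw $x^*$ independently, and replace $v_{s(x^*)}$ by $v$ to obtain a model $G'$. This model is independent of $x^*$. Moreover, $y=G'(x^*)$ except with probability $4\epsilon r\le1/10$. The runs on $G$ and $G'$ coincide unless the first run queries the box containing $x^*$, which has probability at most $Q2^{-r}$. Hence $1/2\le1/5+Q2^{-r}$. ∎

Suppose that $p\ge8(n+3)$, and that $p$ and $1/\delta$ are polynomial in $n$. Theorems 1 and 4 then locate the onset of exponential cost up to logarithmic factors. The cost is $2^{o(n)}$ when $k=o(n/\ln^6n)$, and at least $2^n/4$ when $k\ge40n$.

**Theorem 5.** Fix $k\ge13$ and put $d=\lfloor k^2/169\rfloor$. For all sufficiently large $n$ and $p=n^2$, every monitor for Euclidean models with confidence at least $1/2$ needs more than $n^{d/4-3}$ evaluations.

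*Proof.* See Appendix D.

## 5. Conclusion and Future Work

Permitting false alarms on a small fraction of the parameter space removes the exponential growth in the number of evaluations needed to validate a Lipschitz model. Every acceptance is still backed by an evaluated witness.

Three questions remain open here. The first is whether Theorem 1 can be made polynomial for fixed $k$. The second is the correct Euclidean degree, which lies between $k^2$ and $k^4\ln k$ up to constants. The third is how to handle adversarial measurement noise comparable to $\epsilon$.

We do not expect equally general bounds on running time, in view of the candidate one-way functions of Goldreich (2000), in which each output depends on few inputs.

## Appendix A. Proof of Lemma 1

Let $\mathcal F$ be the class of functions $[0,1]^n\to[-1/2,1/2]$ that are 1-Lipschitz for the maximum norm. Its members satisfy $\sum_j|\partial_jf|\le1$ almost everywhere.

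We use a standard selection bound. Suppose a finite class $\mathcal H$ has a member whose expected $[0,1]$-valued loss is at most $\alpha$. Take $\lceil3\alpha^{-1}\ln((|\mathcal H|+1)/\alpha)\rceil$ samples. By Chernoff's inequality, with probability at least $1-\alpha$, that member has empirical loss at most $2\alpha$, while every member of expected loss above $4\alpha$ has empirical loss above $2\alpha$. The empirical minimizer therefore has loss at most $5\alpha$, averaged over the samples. We apply this to each output of $G$, using the same samples.

**Claim.** For $0<\rho,\alpha\le1/2$, there is a class $\mathcal H\subset\mathcal F$ with
$$\ln|\mathcal H|\le\exp\big(O(\rho^{-1}\ln^3(n/(\rho\alpha)))\big)$$
such that every $f\in\mathcal F$ has some $h\in\mathcal H$ with $\mathbb P[|f-h|>\rho]\le\alpha$.

*Proof.* Put
$$J=\lceil\log_4(2/\alpha)\rceil,\qquad a=\frac{\rho}{2J+2},\qquad q=\frac a8,\qquad\theta=\frac{a\alpha}4.$$
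Let $x$ be uniform, and obtain $x'$ by resampling each coordinate independently with probability $q$. Write $Tg(x)=\mathbb E[g(x')\mid x]$. Changing one coordinate at a time shows that every Lipschitz function $u$ satisfies
$$\mathbb E|u(x)-u(x')|\le q\,\mathbb E\sum_j|\partial_ju|.\tag{3}$$

Suppose $g\in\mathcal F$ and $\mathbb E|Tg|\le\theta$, and let $B(t)=\mathbb P[|g|>t]$. For $t\ge a$, define
$$u=\operatorname{sgn}(g)(|g|-t)_+,\qquad s=\operatorname{sgn}(g)\min(1,|u|/a),\qquad r=g-u.$$
Then $|r|\le t$. The gradients of $u$ and $s$ vanish almost everywhere on $\{|g|\le t\}$. Since $(x,x')$ is exchangeable, (3) gives
$$\begin{aligned}
tB(t+a)\le\mathbb E[sg]
&=\mathbb E[s\,Tg]+\mathbb E\big[s(x)(u(x)-u(x'))\big]+\mathbb E\big[(s(x)-s(x'))\,r(x)\big]\\
&\le\theta+qB(t)+tqB(t)/a.
\end{aligned}$$
Thus $B(t+a)\le\alpha/4+B(t)/4$. Iterating from $t=a$ gives $B(\rho/2)\le4^{-J}+\alpha/3\le\alpha$.

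Let $\mathcal H$ be a maximal subset of $\mathcal F$ whose images under $T$ are pairwise more than $2\theta$ apart in $L^2$. Every $f\in\mathcal F$ has some $h\in\mathcal H$ with $\|T(f-h)\|_{L^2}\le2\theta$. The preceding estimate, applied to $g=(f-h)/2$, gives the approximation property.

To count $\mathcal H$, replace $f$ by a step function with $m_0=\lceil2/\theta\rceil$ cells per axis, at error at most $\theta/4$. Expand it in a product orthonormal basis whose factors include the constant function. The operator $T$ multiplies a basis function involving $j$ coordinates by $(1-q)^j$. Discarding those with $j>D=\lceil q^{-1}\ln(4/\theta)\rceil$ costs at most another $\theta/4$.

Hence $T\mathcal F$ lies within $\theta/2$ of a subspace of dimension $M\le(nm_0)^D$. The projection of $T\mathcal H$ is a $\theta$-separated subset of its unit ball, so $|\mathcal H|\le(3/\theta)^M$. This is the stated bound. ∎

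**Part 1** follows from the claim with $\alpha=\beta/(5p)$, the selection bound, and a union bound over the outputs.

**Part 2.** Benjamini et al. (2016, Theorem 4) prove the following. If $U\subseteq\{1,\dots,m\}^n$ has $|\partial U|$ boundary edges in the grid, then $\mathbf 1_U$ is within $\theta$ in mean of a function of at most $\exp(C|\partial U|/(m^{n-1}\theta))$ coordinates.

Given $f\in\mathcal F$, take $m=\lceil1/\rho\rceil$ and let $\bar f$ be its cell averages. The absolute differences of $\bar f$ across all grid edges sum to at most $m^{n-1}\mathbb E\sum_j|\partial_jf|\le m^{n-1}$. Averaging over offsets gives a $t_0$ for which the sets $U_t=\{\bar f>t\}$, $t\in t_0+\rho\mathbb Z$, satisfy
$$\rho\sum_t|\partial U_t|\le m^{n-1}.$$
Apply the cited theorem to the $O(1/\rho)$ nontrivial sets, with $\theta_t=\rho|\partial U_t|/m^{n-1}$. Summing the approximants with weight $\rho$ shows that $f$ is within $O(\rho)$ in mean of a function of a set $I$ of $e^{O(1/\rho)}$ coordinates. It is then within twice that distance of $\mathbb E[f\mid x_I]\in\mathcal F$.

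Apply the claim, with $\alpha=\rho$, on every possible set $I$. The union of the resulting classes has log-cardinality at most $\exp(O(\rho^{-4}))\ln n$, and approximates $\mathcal F$ to $O(\rho)$ in mean. Use the selection bound with the absolute loss, and rescale $\rho$ by a constant.

**Part 3.** Expand $G$ in the orthonormal product cosine basis $\chi_\alpha$, $\alpha\in\mathbb Z_{\ge0}^n$. Since $\sum_j|\partial_jG|_2^2\le1$,
$$\sum_\alpha\pi^2\Big(\sum_j\alpha_j^2\Big)|\hat G(\alpha)|_2^2\le1.$$
Keep the terms with $\sum_j\alpha_j\le D=\lceil\rho^{-2}\rceil$. There are at most $(n+1)^D$ of them, and the discarded terms have $L^2$ norm at most $\rho/\pi$.

Estimate the retained coefficients by sample means. Each sample contributes a coefficient vector of norm at most $R=(2n+2)^{D/2}$. By the bounded-differences inequality, the estimation error is at most $R(1+\sqrt{2n})/\sqrt N$ with probability at least $1-e^{-n}$. This is at most $\rho/2$ for some $N=n^{O(D)}$.

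Finally, project the estimate in $L^2$ onto the closed convex set of 1-Lipschitz maps bounded by $1/2$. This set contains $G$, so the error does not increase. ∎

## Appendix B. Proof of Lemma 2

We construct a random message $\omega$, with positive density $P_v$ depending on $v$, and a decoder $c(\omega)$, such that
$$P_v[\,|c(\omega)-v|>\eta/2\,]\le\beta/2\qquad\text{for }v\in H(\Omega),\tag{4}$$
$$\int P_v^2/P_{v'}\le\exp(A|v-v'|^2/\eta^2)\qquad\text{for all }v,v'.\tag{5}$$

These properties suffice. To sample from $\pi_v$, draw $\omega\sim P_v$, then draw $z$ with probability proportional to $P_{H(z)}(\omega)$. When $v=H(z^*)$, the pairs $(z,\omega)$ and $(z^*,\omega)$ have the same law. Thus $z\sim\mu$, and applying (4) to both pairs proves part 1. Part 2 follows from (5) by the Cauchy–Schwarz inequality.

Let $\xi$ denote a standard Gaussian vector for the inner product of $|\cdot|_2$. We use two facts. If $|a-a'|_2=r$, then $a+\sigma\xi$ is at least as close to $a'$ as to $a$ with probability at most $e^{-r^2/(8\sigma^2)}$. Also, for the densities of $a+\sigma\xi$ and $a'+\sigma\xi$, the integral in (5) equals $e^{r^2/\sigma^2}$.

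**Euclidean norm.** Send $\omega=v+\sigma\xi$, with $\sigma^{-2}=32\eta^{-2}\ln(2m^n/\beta)$. Decode to the nearest point of $H(\Omega)$. A union bound gives (4), and (5) holds with $A=32\ln(2m^n/\beta)$.

**Maximum norm.** The message is sent in rounds, each of which improves a center $c_t$. Put
$$b=\ln(13\sqrt p),\qquad\lambda_t=\big(1+\tfrac1{4b}\big)^t,\qquad c_0=0.$$
Let $T$ be the first index with $\lambda_T\ge2b/\eta$. Then $T=O(b\ln(b/\eta))$ and $\sum_{t<T}\lambda_t^2\le32b^3/\eta^2$. Set $\sigma^{-2}=128\ln(2Tm^n/\beta)$.

In round $t<T$, let $\varphi_t(v)$ be the radial projection of the coordinatewise vector $\sinh(\lambda_t(v-c_t))$ onto the $|\cdot|_2$-ball of radius 6. Send $\omega_t=\varphi_t(v)+\sigma\xi_t$, with fresh noise. Let $\hat\varphi_t$ be the point of $\varphi_t(H(\Omega))$ nearest to $\omega_t$, and set
$$c_{t+1}=c_t+\operatorname{sgn}(\hat\varphi_t)/\lambda_t.$$
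The decoder returns $c_T$.

*Proof of (5).* Fix the earlier messages, and hence $c_t$, and write $r=\lambda_t(v-c_t)$. The local Lipschitz constant of $\varphi_t$, from $|\cdot|_\infty$ to $|\cdot|_2$, is at most
$$\lambda_t|\cosh r|_2\,\min(1,\,6/|\sinh r|_2)\le7\lambda_t,$$
because $|\cosh r|_2^2=1+|\sinh r|_2^2$. Integrating the rounds from last to first gives
$$\int P_v^2/P_{v'}\le\exp\Big(49\sigma^{-2}|v-v'|_\infty^2\sum_{t<T}\lambda_t^2\Big).$$
This is (5), with the stated bound on $A$.

*Proof of (4).* Fix $v\in H(\Omega)$. By a union bound, with probability at least $1-\beta/2$, every round satisfies $|\hat\varphi_t-\varphi_t(v)|_2\le1/4$. On this event we prove by induction that
$$|\sinh(\lambda_t(v-c_t))|_2\le6.\tag{6}$$
It holds for $t=0$. Suppose it holds for $t$, so that $\varphi_t(v)=\sinh r$. Put $r'=r-\operatorname{sgn}(\hat\varphi_t)$. We use
$$\sinh(a+h)\le e^h\sinh a+\sinh h\qquad(a,h\ge0).$$

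If $r_i\hat\varphi_{t,i}>0$, then $|r_i'|=\big||r_i|-1\big|$, and so $|\sinh r_i'|\le e^{-1}|\sinh r_i|+\sinh1$. Otherwise, $|\sinh r_i|\le|\sinh r_i-\hat\varphi_{t,i}|$ and $|r_i'|\le|r_i|+1$. In either case,
$$|\sinh r_i'|\le e^{-1}|\sinh r_i|+e\,|\sinh r_i-\hat\varphi_{t,i}|+\sinh1.$$
Consequently $|\sinh r'|_2\le6/e+e/4+\sinh1<4.1$.

Any vector $a$ with $|\sinh a|_2\le6$ has $|a|_\infty\le b$. Multiplying $r'$ by $1+1/(4b)$ therefore changes each coordinate by at most $1/4$. The left side of (6) at $t+1$ is thus at most $4.1e^{1/4}+\sinh(1/4)<6$.

Finally, (6) at $t=T$ gives $|v-c_T|_\infty\le b/\lambda_T\le\eta/2$. ∎

## Appendix C. Proof of Theorem 3

Put $\zeta=\tau\delta/(8k)$. For $y=G(x^*)$, we construct a point $z$ with $\mathbb E|G(z)-y|_1\le8\zeta$. By Markov's inequality, $|G(z)-y|_1\le\tau\epsilon$ with probability at least $1-\delta$, and $z$ is then a witness. The monitor tests $z$ before accepting, which gives (a).

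**Two surrogates.** Use Lemma 1(2) to build $H_1$ with accuracy $\zeta$. Each of its outputs depends on at most $J=e^{O(1/\zeta)}$ parameters. Put $W=J+1$. Choose $\rho=e^{-O(1/\zeta)}\le\zeta$ such that, with $m=\lceil1/\rho\rceil$,
$$2W^2\rho\ln m\le\zeta^3.$$
Build $H_2$ in the same way with accuracy $\rho$. These steps have the stated cost in advance. We condition on both surrogates until the last step.

Let $w_j$ be $1/n$ plus the fraction of outputs of $H_1$ that depend on parameter $j$. Reorder the parameters so that $w_1\ge\dots\ge w_n>w_{n+1}:=0$. Then $\sum_jw_j\le W$, and
$$|H_1(z)-H_1(z')|_1\le d_w(z,z'):=\sum_jw_j\mathbf 1[z_j\ne z_j'].$$

For distributions on $\Omega$, define
$$D(\nu\|\nu')=\sum_j(w_j-w_{j+1})\,\mathrm{KL}(\nu^{\le j}\|\nu'^{\le j}),$$
where $\nu^{\le j}$ is the law of the first $j$ coordinates. The coefficients are nonnegative, so $D$ is jointly convex. Let $\nu_j(\cdot\mid z_{<j})$ be the conditional law of coordinate $j$, and let $U$ be the uniform law on its $m$ values. The chain rule gives
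$$D(\nu\|\mu)=\sum_jw_j\,\mathbb E_\nu\mathrm{KL}(\nu_j(\cdot\mid z_{<j})\|U)\le W\ln m.$$
Pinsker's inequality and Cauchy–Schwarz then give
$$\Delta(\nu):=\sum_jw_j\,\mathbb E_\nu\mathrm{TV}(\nu_j(\cdot\mid z_{<j}),U)\le\sqrt{WD(\nu\|\mu)/2}.\tag{7}$$
Coupling the coordinates optimally one at a time, as in Marton (1986), couples $\nu$ and $\mu$ with $\mathbb E\,d_w\le\Delta(\nu)$.

**The sampler.** Put $\lambda=\zeta/(W\ln m)$ and $V=H_2(z^*)$. For a function $\psi$ on $\Omega$, let $\pi_v$ be the unique minimizer of the strictly convex functional
$$F_v(\pi)=\mathbb E_{z\sim\pi}\big[\,|H_1(z)-v|_1+\psi(z)\,\big]+\lambda D(\pi\|\mu).$$

We choose $\psi$ so that $\mathbb E\pi_V=\mu$. To do so, minimize
$$\mathbb E\big[\mathbb E_{z\sim\kappa_V}|H_1(z)-V|_1+\lambda D(\kappa_V\|\mu)\big]$$
over kernels $\kappa$, subject to $\mathbb E\kappa_V=\mu$. This is a finite-dimensional convex program with affine constraints and the relatively interior feasible point $\kappa_v\equiv\mu$. It therefore has a Lagrange multiplier $\psi$. Its Lagrangian separates over $v$, so the optimal kernel is $\pi_v$. Only the surrogates enter this construction.

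Since $w_n>0$, the entropy term forces $\pi_v$ to have full support. First-order optimality then gives $F_v(\pi)-F_v(\pi_v)=\lambda D(\pi\|\pi_v)$. Moreover, $|F_v-F_y|\le|v-y|_1$. Hence
$$\lambda D(\pi_y\|\pi_v)\le2|y-v|_1.$$

Draw $\tilde z\sim\pi_y$, and let $\nu=\mathbb E\pi_y$ be its law. Joint convexity gives $D(\nu\|\mu)\le2\,\mathbb E|y-V|_1/\lambda$. By (7),
$$\Delta(\nu)\le\sqrt{W\,\mathbb E|y-V|_1/\lambda}.\tag{8}$$

To bound the error of $\tilde z$, couple $z'\sim\nu$ to $z^*$ so that $\mathbb E\,d_w(z',z^*)\le\Delta(\nu)$. Compare $\pi_y$ with the point mass at $z'$ in $F_y$, and take expectations. The terms containing $\psi$ cancel, because $\tilde z$ and $z'$ have the same law. We obtain
$$\mathbb E|H_1(\tilde z)-y|_1\le\mathbb E|H_1(z^*)-y|_1+\Delta(\nu)+\zeta.\tag{9}$$

**The repair.** Let $f=|G-H_1|_1$, which takes values in $[0,1]$. Let $\phi(z_{\le j})$ be its mean over uniform completions of the prefix $z_{\le j}$ in $\Omega$.

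For $j=1,\dots,n$, estimate $\phi(z_{<j},a)$ for each of the $m$ values $a$, using $R=\lceil mn^2/\zeta^2\rceil$ fresh evaluations each. Choose $z_j$ to minimize the estimate plus $w_j\mathbf 1[a\ne\tilde z_j]$. This uses $nmR=e^{O(1/\zeta)}n^3$ evaluations. At each step, the expected largest estimation error is at most $\sqrt{m/(4R)}\le\zeta/(2n)$.

For a fixed prefix $z_{<j}$, put
$$c(b)=\min_a\big(\phi(z_{<j},a)+w_j\mathbf 1[a\ne b]\big).$$
The values of $c$ differ by at most $w_j$, and their uniform average is at most $\phi(z_{<j})$.

The prefix $z_{<j}$ depends only on $\tilde z_{<j}$ and independent samples. Given both prefixes, $\tilde z_j$ therefore has law $\nu_j(\cdot\mid\tilde z_{<j})$. It follows that
$$\mathbb E\big[\phi(z_{\le j})+w_j\mathbf 1[z_j\ne\tilde z_j]\big]\le\mathbb E\phi(z_{<j})+w_j\,\mathbb E\,\mathrm{TV}(\nu_j(\cdot\mid\tilde z_{<j}),U)+\zeta/n.$$
Summing over $j$ gives
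$$\mathbb E[f(z)+d_w(z,\tilde z)]\le\mathbb Ef(z^*)+\Delta(\nu)+\zeta.\tag{10}$$

**Conclusion.** The triangle inequality gives
$$|G(z)-y|_1\le f(z)+d_w(z,\tilde z)+|H_1(\tilde z)-y|_1.$$
Now average over the surrogates as well. Both $\mathbb Ef(z^*)$ and $\mathbb E|H_1(z^*)-y|_1$ are at most $2\zeta$, and $\mathbb E|y-V|_1\le2\rho$. By (8) and Jensen's inequality,
$$\mathbb E\Delta(\nu)\le\sqrt{2W^2\rho\ln m/\zeta}\le\zeta.$$
Adding (9) and (10) gives $\mathbb E|G(z)-y|_1\le8\zeta$. ∎

## Appendix D. Proof of Theorem 5

Here $d$ is fixed, $n\to\infty$, implied constants may depend on $d$, and $\|\cdot\|$ is ordinary Euclidean length. Define the unit vectors
$$v(x)=n^{-1/2}(\cos2\pi x_j,\ \sin2\pi x_j)_{j\le n},\qquad\Phi(x)=v(x)^{\otimes d}.$$
Let $\Gamma$ be a standard Gaussian matrix with $p=n^2$ rows, and set $G(x)=2\epsilon\,\Gamma\Phi(x)$. The trace is $y=2\epsilon g$. In the *planted* experiment, $g=\Gamma\Phi(x^*)$. In the *null* experiment, $g$ is an independent standard Gaussian vector.

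**The model is admissible and the null trace is inconsistent.** The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) gives, for a bounded set $\mathcal T$ and a standard Gaussian vector $\xi$,
$$\mathbb E\sup_{t\in\mathcal T}\big|\,|\Gamma t|_2-\|t\|\,\big|\le Cp^{-1/2}\,\mathbb E\sup_{t\in\mathcal T}|\langle\xi,t\rangle|.$$
For unit rank-one tensors of order $d$, the last expectation is $O(\sqrt n)$, by a net argument.

The derivative of $v\mapsto v^{\otimes d}$ along a unit tangent vector of the sphere is a sum of $d$ such tensors, and has length $\sqrt d$. Also $\|v(x)-v(x')\|\le2\pi|x-x'|_2$. With probability $1-o(1)$, the Lipschitz constant of $G$ is therefore at most $4\pi\epsilon(\sqrt d+o(1))\le1$.

Apply the same inequality to the matrix $[\Gamma\ \ g]$ and the vectors $(\Phi(x),-1)$. With probability $1-o(1)$, the null trace has distance at least $2\epsilon(\sqrt2-o(1))>\epsilon$ from the range of $G$. The monitor thus accepts with probability $o(1)$ in the null experiment, and with probability at least $1/2-o(1)$ in the planted one.

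**The experiments are indistinguishable.** Fix the monitor's random choices, and suppose it makes at most $Q\le n^{d/4-3}$ evaluations. Orthonormalize the queried vectors $\Phi(x)$ in order, omitting dependent ones, to obtain $e_1,e_2,\dots$. The transcript is equivalent to $g$ together with the vectors $a_t=\Gamma e_t$. In the null experiment, these are independent standard Gaussian vectors.

Put
$$c_t=\langle e_t,\Phi(x^*)\rangle,\qquad s^2=\sum_tc_t^2,\qquad b=\sum_tc_ta_t.$$
Each $e_t$ is determined by $g$ and the earlier answers. Successive Gaussian conditioning therefore gives the same density at a given transcript as if these vectors had been fixed in advance. Given $x^*$, the planted-to-null likelihood ratio on $\{s<1\}$ is
$$\Lambda=(1-s^2)^{-p/2}\exp\Big(\frac{\|g\|^2}2-\frac{\|g-b\|^2}{2(1-s^2)}\Big).$$

The largest eigenvalue of $\mathbb E[\Phi(x^*)\Phi(x^*)^{\mathsf T}]$ is at most its Frobenius norm. For independent uniform $x,x'$, that norm equals
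$$\big(\mathbb E\langle v(x),v(x')\rangle^{2d}\big)^{1/2}=O(n^{-d/2}),$$
because the inner product is an average of $n$ independent bounded centered variables.

In the null experiment, $x^*$ is independent of the transcript, so $\mathbb Es^2=O(Qn^{-d/2})$. Moreover, $\|b\|^2\le s^2\sum_t\|a_t\|^2$, while $\mathbb E\sum_t\|a_t\|^2\le Qp$ and $\mathbb E\|g\|^2=p$. Hence, in probability,
$$|\ln\Lambda|=O(pQn^{-d/4})=O(1/n).$$
The total variation distance between the two experiments therefore tends to zero. This contradicts their acceptance probabilities. ∎
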